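\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Almost intertwining isometries]{Almost intertwining isometries and the computation of spectra in irrational rotation algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $H_\theta$ be a linear combination of the two generators of an irrational rotation algebra and their adjoints. N.~P.~Brown showed that the pseudospectra of $H_\theta$ are approximated, at an explicit rate, by those of the matrices attached to two consecutive convergents of $\theta$. The same holds for spectra when all three operators are normal. His proof rests on the AF embedding of Pimsner and Voiculescu. We give a short, self-contained proof in which the embedding is replaced by one explicit isometry, used once in each direction. The constant $204$ in Brown's theorem becomes $4\pi$, and either of the two matrices suffices by itself.
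\end{abstract}

\maketitle

\section{Introduction}

To compute the spectrum of an operator on an infinite dimensional space, one looks for finite matrices with nearly the same spectral behavior, together with a bound on the error. The irrational rotation algebra $A_\theta$, which contains the almost Mathieu operators, comes with natural candidates: replace its generators $U_\theta,V_\theta$ by the $q_n\times q_n$ shift and clock matrices, where $p_n/q_n$ is a convergent of $\theta$. Brown \cite[Theorem 4.1]{Br} proved that this works for every linear combination of the generators and their adjoints. If the coefficients have modulus at most $M$, then two consecutive matrix models together recover the pseudospectra, and in the normal case the spectrum, with error at most $204M(\frac1{q_{n-1}}+\frac1{q_n})$.

Brown places the operator and all of its models in one AF algebra, where they are close in norm. The difficulty is thereby moved into the construction of Pimsner and Voiculescu \cite{PV}. Spectral estimates need much less than this. Write $\mu(T)=\|T^{-1}\|^{-1}$, with $\mu(T)=0$ if $T$ is not invertible.

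\medskip
{\noindent\bf Observation}: If an isometry intertwines $T$ with $T'\otimes1$, and $T^*$ with $T'^*\otimes1$, up to an error $\eta$, then $\mu(T')\le\mu(T)+\eta$.
\medskip

Indeed, the isometry carries vectors that are almost killed by $T$ or $T^*$ to vectors that are almost killed by $T'\otimes1$ or its adjoint. So we only need one isometry in each direction, and the same formula supplies both:
\[
Wx=\sum_{a,b=1}^{q}\frac2q\,\sin\frac{\pi a}{q}\,\sin\frac{\pi b}{q}\;\;U'^aV'^b\Omega\otimes(U^aV^b)^*x\qquad(q\ge2).
\]
Here one of the pairs $(U,V)$, $(U',V')$ generates $A_\theta$, the other generates $M_q(\C)$, and $\Omega$ is a trace vector for the primed pair. The two algebras play identical roles, because in each of them the monomials with $1\le a,b\le q$ are orthonormal for the trace.

There are other ways to avoid the AF embedding. The $\frac12$-H\"older continuity of spectra in $\theta$ was obtained by Avron, van Mouche and Simon \cite{AMS} with cut-off functions, by Haagerup and R{\o}rdam \cite{HR} with perturbations of the generators, and by Gerhold and Shalit \cite{GS1} with dilations. These results compare $A_\theta$ with the infinite dimensional algebra $A_{p/q}$. To reach a single matrix one must then decompose $A_{p/q}$ into irreducible representations and control their dependence on two phases. Alternatively, one can localize an approximate eigenvector in $\ell^2(\Z)$, select a good window by averaging, and match that window with a piece of the other operator. See \cite{BT} for this method, \cite[Chapter 4]{Be} for its application to periodic approximants of the almost Mathieu operator, and \cite{CCL,CLS} for localization of pseudospectra. In particular, we do not claim as new that one matrix suffices in the self-adjoint case. What the formula above offers is economy. There is no decomposition, no matching of phases or windows, and no separate argument for the reverse inclusion. Even the simplicity of $A_\theta$ is not used.

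The ingredients of the formula are familiar. It is a twisted and truncated version of Fell's absorption principle, applied to a F{\o}lner vector (cf.\ \cite[Sections 2.5 and 2.6]{BO}). The closest construction we know is the one-variable dilation of Gerhold and Shalit \cite[Lemmas 3.1 and 4.1]{GS2}, which has a flat weight and is reversed by a second dilation, at the cost of rotating the original pair. The sine weight and the use of $\mu$ are as in \cite{CCL,CLS}. Treating $M_q(\C)$ and $A_\theta$ alike, as twisted group algebras, is standard in work on fuzzy tori \cite{La}.

Section 2 collects the elementary facts we use. Section 3 constructs the isometry, and Section 4 deduces Brown's theorem. Section 5, which is not needed for that proof, treats fractions that are not convergents.

\section{Preliminaries}

Let $\theta\in(0,1)$ be irrational. We write $\theta_n=p_n/q_n$, $n\ge0$, for the convergents of its continued fraction, starting from $p_0=0$, $q_0=1$. All the number theory we need is the following textbook statement \cite[Chapter X]{HW}.

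\begin{thm}\label{thm:cf}
For all $n\ge0$, the integers $p_n$ and $q_n$ are coprime, $q_n\le q_{n+1}$, and $|\theta-\theta_n|<\frac1{q_nq_{n+1}}$.
\end{thm}

Next comes our weight function. Note that it vanishes at both endpoints.

\begin{lem}\label{lem:sine}
Let $N\ge2$ and $f(k)=\sqrt{2/N}\,\sin\frac{\pi k}N$ for $0\le k\le N$. Then
\[
\sum_{k=1}^Nf(k)^2=1\qquad\text{and}\qquad\sum_{k=1}^N\big(f(k)-f(k-1)\big)^2\le\frac{\pi^2}{N^2}.
\]
\end{lem}

\begin{proof}
We have $f(k)-f(k-1)=2\sin\frac\pi{2N}\cdot\sqrt{2/N}\,\cos\frac{\pi(k-1/2)}N$. Since $\sum_{k=1}^Ne^{2\pi ik/N}=0$, both $\sin^2\frac{\pi k}N$ and $\cos^2\frac{\pi(k-1/2)}N$ have mean $\frac12$ over $1\le k\le N$. Finally, $2\sin\frac{\pi}{2N}\le\frac\pi N$.
\end{proof}

\begin{defn}\label{def:pseudo}
Let $T$ be a Hilbert space operator or an element of a unital C$^*$-algebra. Put $\mu(T)=\|T^{-1}\|^{-1}$ if $T$ is invertible, and $\mu(T)=0$ otherwise. For $\varepsilon>0$, the $\varepsilon$-{\em pseudospectrum} of $T$ is
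\[
\sigma^{(\varepsilon)}(T)=\{\lambda\in\C:\mu(\lambda-T)\le\varepsilon\}.
\]
\end{defn}

Faithful unital representations preserve $\mu$; in particular $\mu(T\otimes1)=\mu(T)$. If $T$ is normal, then $\mu(\lambda-T)$ is the distance from $\lambda$ to $\sigma(T)$. An operator $T$ is invertible exactly when $T$ and $T^*$ are both bounded below, and then both lower bounds equal $\|T^{-1}\|^{-1}$. Hence
\begin{equation}\label{eq:mu}
\mu(T)=\inf_{\|x\|=1}\min\{\|Tx\|,\|T^*x\|\}.
\end{equation}

\section{The Isometry Construction}

For real $\theta$, a $\theta$-{\em pair} is a pair of unitaries with $UV=e^{2\pi i\theta}VU$. The rotation algebra $A_\theta$ is the universal C$^*$-algebra generated by a $\theta$-pair $(U_\theta,V_\theta)$. Given integers $p$ and $q\ge1$, put $\omega=e^{2\pi ip/q}$ and define the shift and clock matrices on $\C^q=\ell^2(\Z/q\Z)$ by
\[
(u_{p/q}x)_j=x_{j+1},\qquad(v_{p/q}x)_j=\omega^jx_j.
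\]
They form a $\frac pq$-pair, and they are the matrices used in \cite{Br}.

We call a vector $\Omega$ {\em $N$-wandering} for a pair $(U,V)$ if the vectors $U^aV^b\Omega$, $1\le a,b\le N$, are orthonormal.

\begin{lem}\label{lem:wandering}
\begin{enumerate}
\item $A_\theta$ has a faithful unital representation with a vector that is $N$-wandering for $(U_\theta,V_\theta)$ for every $N$.
\item If $p$ and $q$ are coprime, $M_q(\C)$ has a faithful unital representation with a vector that is $q$-wandering for $(u_{p/q},v_{p/q})$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The formulas $Ue_{a,b}=e_{a+1,b}$ and $Ve_{a,b}=e^{-2\pi ia\theta}e_{a,b+1}$ define a $\theta$-pair on $\ell^2(\Z^2)$ with $U^aV^be_{0,0}=e_{a,b}$. Take the direct sum of the resulting representation with any faithful one.

(2) Let $M_q(\C)$ act on itself by left multiplication, with inner product $\tr(y^*x)$, where $\tr$ is the normalized trace. Take $\Omega=1$ and drop the subscripts $p/q$. We need $\tr(u^av^b)=0$ when $|a|,|b|<q$ and $(a,b)\ne(0,0)$. If $a\ne0$, then $u^av^b$ has zero diagonal. If $a=0$, the trace is $\frac1q\sum_j\omega^{jb}=0$, since $\omega$ is a primitive $q$th root of unity.
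\end{proof}

\begin{thm}\label{thm:iso}
Let $(U,V)$ be a $\theta$-pair on $\Hil$, and let $(U',V')$ be a $\theta'$-pair on $\Hil'$ with an $N$-wandering vector $\Omega$. There is an isometry $W:\Hil\to\Hil'\otimes\Hil$ such that
\[
\|(U'\otimes1)W-WU\|\le\frac\pi N,\qquad\|(V'\otimes1)W-WV\|\le\frac\pi N+2\pi N|\theta-\theta'|.
\]
The same bounds hold when all four unitaries are replaced by their adjoints.
\end{thm}

\begin{proof}
If $N=1$, take $Wx=\Omega\otimes x$; all the norms in question are at most $2$. Now let $N\ge2$. For a function $g$ on $\{1,\dots,N\}^2$, put
\[
W_gx=\sum_{a,b=1}^Ng(a,b)\;U'^aV'^b\Omega\otimes(U^aV^b)^*x.
\]
The first tensor factors are orthonormal and the second have norm $\|x\|$, so $\|W_gx\|=\|g\|_2\|x\|$. Let $g(a,b)=f(a)f(b)$, with $f$ as in Lemma \ref{lem:sine}. Then $W=W_g$ is an isometry.

Multiplying by the generators shifts the indices, since
\[
U\cdot U^aV^b=U^{a+1}V^b,\qquad V\cdot U^aV^b=e^{-2\pi ia\theta}U^aV^{b+1},
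\]
and likewise for the primed pair. Because $f(0)=f(N)=0$, there are no boundary terms, and we get
\begin{align*}
(U'\otimes1)WU^*&=W_{g_1},&g_1(a,b)&=f(a-1)f(b),\\
(V'\otimes1)WV^*&=W_{g_2},&g_2(a,b)&=e^{2\pi ia(\theta-\theta')}f(a)f(b-1).
\end{align*}
The two norms to be estimated are therefore $\|g_1-g\|_2$ and $\|g_2-g\|_2$. By Lemma \ref{lem:sine}, shifting either variable changes $g$ by at most $\pi/N$ in norm. The phase in $g_2$ differs from $1$ by at most $2\pi N|\theta-\theta'|$. This gives the two bounds.

For the last assertion, multiply $(U'\otimes1)W-WU$ by $U'^*\otimes1$ on the left and by $U^*$ on the right, and do the same for $V$.
\end{proof}

\section{Computing Spectra in Rotation Algebras}

Fix $\alpha_{\pm1},\beta_{\pm1}\in\C$ and let $M=\max\{|\alpha_{\pm1}|,|\beta_{\pm1}|\}$. For a pair of unitaries write
\[
H(U,V)=\alpha_1U+\alpha_{-1}U^*+\beta_1V+\beta_{-1}V^*,
\]
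and put $H_\theta=H(U_\theta,V_\theta)$ and $h_{p/q}=H(u_{p/q},v_{p/q})$. As usual, $d_H$ is the Hausdorff distance. Brown's theorem consists of the statements about unions below, with $\varepsilon_n=204M(\frac1{q_{n-1}}+\frac1{q_n})$.

\begin{thm}\label{thm:main}
Let $\theta\in(0,1)$ be irrational, let $n\ge1$, and let $\varepsilon_n$ be any number with
\[
\varepsilon_n\ge4\pi M\Big(\frac1{q_{n-1}}+\frac1{q_n}\Big).
\]
Let $h$ be either one of $h_{\theta_{n-1}}$ and $h_{\theta_n}$.
\begin{enumerate}
\item For every $\varepsilon>0$,
\[
\sigma^{(\varepsilon)}(h)\subset\sigma^{(\varepsilon+\varepsilon_n)}(H_\theta)\subset\sigma^{(\varepsilon+2\varepsilon_n)}(h).
\]
Consequently
\begin{align*}
\sigma^{(\varepsilon)}(h_{\theta_{n-1}})\cup\sigma^{(\varepsilon)}(h_{\theta_n})&\subset\sigma^{(\varepsilon+\varepsilon_n)}(H_\theta)\\
&\subset\sigma^{(\varepsilon+2\varepsilon_n)}(h_{\theta_{n-1}})\cup\sigma^{(\varepsilon+2\varepsilon_n)}(h_{\theta_n}).
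\end{align*}
\item (Normal case) If $h$ and $H_\theta$ are normal, then $d_H(\sigma(h),\sigma(H_\theta))\le\varepsilon_n$. Consequently, if $h_{\theta_{n-1}}$, $h_{\theta_n}$ and $H_\theta$ are all normal, then
\[
d_H\big(\sigma(h_{\theta_{n-1}})\cup\sigma(h_{\theta_n}),\,\sigma(H_\theta)\big)\le\varepsilon_n.
\]
\end{enumerate}
\end{thm}

\begin{proof}
First take any two pairs as in Theorem \ref{thm:iso}. Let $\lambda\in\C$, and put $T=\lambda-H(U,V)$ and $T'=\lambda-H(U',V')$. Adding the four estimates of that theorem shows that $(T'\otimes1)W-WT$ and $(T'^*\otimes1)W-WT^*$ have norm at most
\[
\eta=4\pi M\Big(\frac1N+N|\theta-\theta'|\Big).
\]
If $x$ is a unit vector then so is $Wx$, and \eqref{eq:mu} gives
\[
\mu(T')\le\|(T'\otimes1)Wx\|\le\|WTx\|+\eta=\|Tx\|+\eta.
\]
In the same way $\mu(T')\le\|T^*x\|+\eta$. Using \eqref{eq:mu} once more,
\begin{equation}\label{eq:oneside}
\mu\big(\lambda-H(U',V')\big)\le\mu\big(\lambda-H(U,V)\big)+4\pi M\Big(\frac1N+N|\theta-\theta'|\Big).
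\end{equation}

Now let $p/q$ be in lowest terms. By Lemma \ref{lem:wandering}, each of $(U_\theta,V_\theta)$ and $(u_{p/q},v_{p/q})$ can serve as the primed pair, with $N=q$. So \eqref{eq:oneside} holds in both directions:
\begin{equation}\label{eq:twoside}
\big|\mu(\lambda-H_\theta)-\mu(\lambda-h_{p/q})\big|\le4\pi M\Big(\frac1q+q\Big|\theta-\frac pq\Big|\Big).
\end{equation}
For $p/q=\theta_k$ with $k\in\{n-1,n\}$, Theorem \ref{thm:cf} bounds the right side by $4\pi M(\frac1{q_k}+\frac1{q_{k+1}})\le\varepsilon_n$. Thus the functions $\mu(\lambda-H_\theta)$ and $\mu(\lambda-h)$ of $\lambda$ differ by at most $\varepsilon_n$ everywhere. Their sublevel sets are the pseudospectra, which proves (1). In the normal case they are the distances to the two spectra, which proves (2).
\end{proof}

\begin{rem}{\em Polynomials.}
Let $R=\sum_wc_ww$ be a finite linear combination of words in two unitaries and their adjoints. Put $\kappa=\sum_w|c_w|\,|w|$, where $|w|$ is the length of $w$. Intertwining errors add along words, because
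\[
X'Y'W-WXY=X'(Y'W-WY)+(X'W-WX)Y.
\]
The proof above therefore gives, for all $\lambda\in\C$,
\[
\big|\mu\big(\lambda-R(U_\theta,V_\theta)\big)-\mu\big(\lambda-R(u_{\theta_n},v_{\theta_n})\big)\big|\le\frac{3\pi\kappa}{q_n}.
\]
This supplies an explicit constant for the extension to polynomials mentioned in \cite[Section 4]{Br}.
\end{rem}

\begin{rem}{\em Sharpness.}
By \eqref{eq:twoside}, the error for $h_{\theta_n}$ alone is at most $8\pi M/q_n$. Brown's example $H_\theta=U_\theta$ shows that this order cannot be improved for any irrational $\theta$. Here $\sigma(H_\theta)$ is the unit circle and $\sigma(h_{\theta_n})$ is the set of $q_n$th roots of unity, so their Hausdorff distance is $2\sin\frac\pi{2q_n}\ge\frac2{q_n}$.
\end{rem}

\begin{rem}{\em No embedding is produced.}
The isometry $W$ need not be onto, and the isometries in the two directions need not be inverse to each other. This is what makes them easy to write down. It also means that the argument does not reprove the theorem of Pimsner and Voiculescu.
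\end{rem}

\section{Rates of Convergence for General Fractions}

When $p/q$ is not a convergent, $N=q$ may be a poor choice in \eqref{eq:oneside}. A smaller $N$ gives the following.

\begin{thm}\label{thm:general}
Let $\theta\in(0,1)$ be irrational, let $0\le p\le q$ be integers with $q\ge1$, and put $\delta=|\theta-\frac pq|$. Then for all $\lambda\in\C$:
\begin{enumerate}
\item $\mu(\lambda-H_\theta)\le\mu(\lambda-h_{p/q})+12\pi M\sqrt\delta$.
\item If $p$ and $q$ are coprime, then also
\[
\mu(\lambda-h_{p/q})\le\mu(\lambda-H_\theta)+12\pi M\sqrt\delta+\frac{4\pi M}q.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $0<\delta<1$, the integer $L=\lfloor\delta^{-1/2}\rfloor$ satisfies $1/L\le2\sqrt\delta$ and $L\delta\le\sqrt\delta$. For (1), apply \eqref{eq:oneside} with $(U_\theta,V_\theta)$ as the primed pair and $N=L$. For (2), exchange the pairs and take $N=\min\{q,L\}$, so that $1/N\le1/q+2\sqrt\delta$ and $N\delta\le\sqrt\delta$.
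\end{proof}

\begin{rem}{\em Brown's one-sided estimate.}
If $\delta\le\frac1{2q}$, part (1) gives
\[
\sigma^{(\varepsilon)}(h_{p/q})\subset\sigma^{(\varepsilon+C/\sqrt q)}(H_\theta),\qquad C=6\sqrt2\,\pi M.
\]
If $H_\theta$ is normal, it also places every eigenvalue of $h_{p/q}$ within $C/\sqrt q$ of $\sigma(H_\theta)$. These are the conclusions of \cite[Theorem 5.2]{Br}, where they are derived from \cite{HR} with the constant $36\sqrt{3\pi}\,M$. For fractions in lowest terms, part (2) adds a bound in the opposite direction.
\end{rem}

\end{document}
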